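# Multiway Cuts and Hierarchical Clustering: Tight Bounds on the Gap

Claude

*Autonomous unpublished manuscript*

## Abstract

The *gap* of a $K$-way clustering is the amount by which its multiway normalized cut exceeds the spectral lower bound. Suppose that a similarity matrix on $n$ points has, for every $K$, a clustering with gap at most $\epsilon\le n$. We construct such matrices on which every hierarchy of nested clusterings has gap $\Omega(\min\{n\epsilon,\ n^{1/3}\epsilon^{2/3}\})$ at some $K$, and we prove a matching upper bound. Under the same assumption, the transition matrix is within $O(\epsilon^{1/3})$ in operator norm of one that has the same volumes and a hierarchy with all gaps zero. This bound is independent of $n$ and its exponent is optimal. Both upper bounds follow from a union bound: clusterings of different sizes can be made nested, with each new gap at most 16 times the sum of the old ones.

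## 1 Introduction

Spectral clustering algorithms are of two kinds. Multiway algorithms compute a separate clustering for each number of clusters $K$. Recursive algorithms [6, 15] split one cluster at a time, so the clusterings they pass through are nested. Meilă and Xu [11] measure a clustering by its *gap*, the excess of its multiway normalized cut over a bound computed from the eigenvalues. They show that several multiway algorithms reach gap zero on *perfect* matrices, and they leave the standard recursive algorithms as an open case. They also propose choosing $K$ by comparing the gaps obtained for $K=2,\dots,K_{max}$.

We ask how much of this theory can be extended to nested clusterings, by any algorithm. If the spectral bound is nearly attained for each $K$ separately, is it nearly attained along a single hierarchy? When it is attained exactly, we will see that the answer is yes. For the approximate case we obtain three results.

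First, we construct matrices on $n$ points whose best gap is at most $\epsilon\le n$ for every $K$, while every hierarchy has a gap of order at least $\min\{n\epsilon,n^{1/3}\epsilon^{2/3}\}$ somewhere. So all the best gaps can tend to 0 while the largest gap of the best hierarchy tends to infinity. Second, we show that these examples are the worst possible up to a constant factor. Third, we show that a matrix whose best gaps are all at most $\epsilon$ is nevertheless within $O(\epsilon^{1/3})$, in operator norm, of an exactly hierarchical matrix with the same volumes. The exponent $1/3$ cannot be improved.

## 2 The gap – notation and previous results

Let $S$ be a symmetric nonnegative matrix indexed by a set $V$ of $n$ points; diagonal entries are allowed. The *volumes* $D_x=\sum_yS_{xy}$ are assumed positive, and $\mathrm{Vol}\,A=\sum_{x\in A}D_x$. With $D=\mathrm{diag}(D_x)$, the transition matrix $P=D^{-1}S$ is self-adjoint for the inner product $\langle f,g\rangle=\sum_xD_xf_xg_x$. Its eigenvalues are $1=\lambda_1\ge\dots\ge\lambda_n\ge-1$, with orthonormal eigenvectors $v^1,\dots,v^n$. For $K<n$ we write $eig(K)=\lambda_K-\lambda_{K+1}$.

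Adjoints, projections and the semidefinite order $\preceq$ all refer to this inner product. The operator norm $\|X\|$ and the Frobenius norm $\|X\|_F$ are thus the usual norms of $D^{1/2}XD^{-1/2}$. In terms of the *kernel* $\kappa_X(x,y)=X_{xy}/D_y$,

$$\|X\|_F^2=\sum_{x,y}D_xD_y\,\kappa_X(x,y)^2,\qquad |\kappa_X(x,y)|\le\frac{\|X\|}{\sqrt{D_xD_y}}.\tag{1}$$

The positive part of a self-adjoint $X$ is denoted by $X_+$.

**The MNCut and the gap** A clustering $\Delta=\{C_1,\dots,C_K\}$ is a partition of $V$ into nonempty sets. Let $\Pi_\Delta$ be the orthogonal projection onto the vectors that are *piecewise constant* on $\Delta$. Its kernel is $1/\mathrm{Vol}\,C_k$ if $x,y$ are both in $C_k$, and 0 if they are in different clusters. The multiway normalized cut is

$$MNCut(\Delta)=\sum_{k=1}^K\frac{\sum_{x\in C_k,\,y\notin C_k}S_{xy}}{\mathrm{Vol}\,C_k}=K-\mathrm{tr}(P\Pi_\Delta).$$

It is at least $l(K)=K-\sum_{k\le K}\lambda_k$ [11], and

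$$gap(\Delta)=MNCut(\Delta)-l(K)=\sum_{k\le K}\lambda_k-\mathrm{tr}(P\Pi_\Delta).\tag{2}$$

Let $gap^*(K)$ be the smallest gap of a clustering with $K$ clusters. We call $S$ *perfect for $K$* if $gap^*(K)=0$. Unlike the Multicut Lemma of [11], this definition allows eigenvalues that are tied or zero.

**Hierarchies** A *hierarchy* is a sequence $\mathcal H=(\Delta_1,\dots,\Delta_n)$ in which $|\Delta_K|=K$ and $\Delta_{K+1}$ refines $\Delta_K$. Then $\Pi_{\Delta_K}\preceq\Pi_{\Delta_{K+1}}$. Every chain of nested clusterings extends to a hierarchy. A recursive or agglomerative algorithm produces a hierarchy as long as its steps do not depend on the final $K$.

**Related work** The stability theorem announced in [11] and developed in [10] says that two clusterings with the same $K$ are close when their gaps are small relative to $eig(K)$. Higher-order Cheeger inequalities [7], recently made sharp [8], also concern one $K$ at a time.

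Hierarchies that are within a constant factor of optimal at every $K$ exist for $K$-center, $K$-median and $K$-means [3, 9, 13]. The best factor is known for the radius and diameter objectives [1]. Guarantees of this kind lose a multiple of the whole objective, so the loss does not vanish with the gap. The lower bounds of [16] concern recursive bisection into equal parts, and the recovery results of [2] assume a hierarchical model from the start. We know of no earlier bound on the gaps of a hierarchy in terms of $gap^*$.

### 2.1 Three lemmas

The following facts are proved in Appendix A. The first is the decomposition that Reiß and Wahl [14] use for the excess risk of principal component analysis.

**Lemma 1 (Splitting the gap)** *For any real $t$ and any clustering $\Delta$ with $K$ clusters,*

$$gap(\Delta)\le\mathrm{tr}\big((P-tI)_+(I-\Pi_\Delta)\big)+\mathrm{tr}\big((tI-P)_+\Pi_\Delta\big).$$

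*Equality holds if $\lambda_K\ge t\ge\lambda_{K+1}$, where $\lambda_{n+1}=-\infty$.*

To a hierarchy $\mathcal H$ we attach the matrix

$$P^{\mathcal H}=\lambda_nI+\sum_{K<n}eig(K)\,\Pi_{\Delta_K}.$$

Let $w^1,\dots,w^n$ be an orthonormal basis whose first $K$ vectors span the range of $\Pi_{\Delta_K}$, for every $K$. Then $P^{\mathcal H}w^k=\lambda_kw^k$. Such bases were introduced by Soules [17]. Their relation to trees and ultrametric matrices is due to [4].

**Lemma 2 (The matrix of a hierarchy)** *We have*

$$\sum_{K<n}eig(K)\,gap(\Delta_K)=\tfrac12\|P-P^{\mathcal H}\|_F^2.\tag{3}$$

*The kernel $\kappa'$ of $P^{\mathcal H}$ satisfies, for distinct $x,y,z$,*

$$\kappa'(x,z)\ge\min\{\kappa'(x,y),\kappa'(y,z)\}\ge0.\tag{4}$$

The third fact is a form of Gao's quantum union bound [5]. The short argument we give is in the manner of [12].

**Lemma 3 (Products of projections)** *For orthogonal projections $\Pi_1,\dots,\Pi_r$ and any vector $f$,*

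$$\langle f,\ f-\Pi_r\cdots\Pi_1f\rangle\le2\sum_{k=1}^r\|(I-\Pi_k)f\|^2.$$

## 3 Small gaps add up in a hierarchy

**The construction** Fix integers $m,T\ge1$ and a real $W\ge T^2$. Take $N=mT$ *pairs* of points $x_p^+,x_p^-$, $p=1,\dots,N$, each point of volume 1. The pairs with $(j-1)m<p\le jm$ form *batch* $j$. Independently of the batches, divide the pairs in any way into *groups* of at most $W$ pairs. Each group gets two further points of volume $W$, its *anchors* $a^+$ and $a^-$.

For $0\le p\le N$, let $\Gamma_p$ be the following clustering. The points of the first $p$ pairs are singletons. Every other cluster consists of one anchor together with the remaining points of its group and sign. Let $M$ be the clustering into the sets $\{x_p^+,x_p^-\}$ and $\{a^+,a^-\}$. We may also add isolated points of volume 1, which are singletons in all these clusterings. Define

$$P=\frac12\Pi_{\Gamma_0}+\frac1{2T}\Big(\Pi_M+\sum_{j=1}^{T-1}\Pi_{\Gamma_{jm}}\Big),\qquad S=DP.\tag{5}$$

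Since $P$ is a convex combination of averaging projections, $S$ is symmetric and nonnegative and has the prescribed volumes.

For each batch there is a range of $K$ in which it pays to make its pairs into two-point clusters. This mixes the two signs, at a cost of about $1/W$ per pair. A multiway algorithm bears the cost only within that range, because for smaller $K$ it can return each point to its own anchor. In a hierarchy, two points that are together at some $K$ are together at all smaller $K$. The costs of the $T$ batches therefore accumulate.

**Lemma 4 (Gaps of the construction)** *For the matrix (5), $\lambda_n=0$, and:*

1. *$gap^*(K)\le\min\{m,(K-|\Gamma_0|)_+\}/W$ for every $K$;*
2. *every hierarchy has $\sum_{K<n}eig(K)\,gap(\Delta_K)\ge mT/(32W)$.*

The weights $eig(K)$ sum to 1, so part 2 also bounds the largest gap from below. Choosing the parameters gives the main lower bound.

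**Theorem 5 (Lower bound)** *For every $n\ge4$ and $0<\epsilon\le n$ there is a similarity matrix on $n$ points with $gap^*(K)\le\epsilon$ for all $K$, on which every hierarchy satisfies*

$$\max_K\,gap(\Delta_K)\ \ge\ \frac1{3200}\min\{n\epsilon,\ n^{1/3}\epsilon^{2/3}\}.$$

For example, with $\epsilon=n^{-1/4}$ the spectral bound is attained up to $o(1)$ at every $K$, yet every hierarchy misses it by $\Omega(n^{1/6})$ somewhere. Randomization does not help, since Lemma 4 bounds a fixed average over $K$. The example can also be given strictly positive entries: replacing $P$ by $(P+\Pi_{\{V\}})/2$ halves every gap.

The criterion that selects $K$ best in the experiments of [11] is the relative gap $gap/l(K)$. It is not preserved by nesting either.

**Corollary 6 (The relative gap)** *For every $n=4m+2$ with $m\ge2$ there is a similarity matrix on $n$ points with $gap^*(K)/l(K)\le5/n$ for all $K\ge2$, on which every hierarchy has $gap(\Delta_K)/l(K)\ge1/500$ for some $K\ge2$.*

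## 4 Small gaps do no more than add up

**A nesting algorithm** Let $\Delta^1,\dots,\Delta^r$ be arbitrary clusterings, of sizes $K_1<\dots<K_r$.

1. For $j=2,\dots,r$, each cluster $C$ of $\Delta^j$ independently draws a point $x\in C$ with probability $D_x/\mathrm{Vol}\,C$. The *parent* of $C$ is the cluster of $\Delta^{j-1}$ that contains $x$.
2. Each point starts from its cluster in $\Delta^r$ and follows parents. This gives it an *ancestor* in every $\Delta^j$. Grouping the points by their ancestor in $\Delta^j$, for each $j$, gives a chain of nested clusterings.
3. Extend this chain in any way to a hierarchy $(\Delta_1,\dots,\Delta_n)$.

The algorithm uses only the input clusterings and the volumes. Its errors could conceivably compound by a constant factor at each level. The next lemma shows that they are additive.

**Lemma 7 (Nesting)** *The output satisfies $\Delta_{K_r}=\Delta^r$ and, for every $j$,*

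$$\mathbb E\,(I-\Pi_{\Delta_{K_j}})\preceq4\sum_{k=j}^r(I-\Pi_{\Delta^k}).$$

This controls the first term of Lemma 1, which is a $K$-means distortion. The second term has the opposite monotonicity. In Appendix C we cut it into spectral layers and bound each layer by a suitable distortion. The result needs no assumption on the eigengaps or the cluster sizes.

**Theorem 8 (Union bound for gaps)** *For every similarity matrix and all clusterings $\Delta^1,\dots,\Delta^r$ of sizes $K_1<\dots<K_r$, the nesting algorithm gives*

$$\mathbb E\,\max_j\,gap(\Delta_{K_j})\le16\sum_{j=1}^rgap(\Delta^j).$$

**Corollary 9** *Every similarity matrix has a hierarchy with gap zero at all the $K$ for which the matrix is perfect.*

The sum in Theorem 8 is necessary. The spectrum of (5), computed in Appendix B, has exactly $T$ sizes $K>|\Gamma_0|$ with $eig(K)>0$. So the best gaps at the sizes with $eig(K)>0$ sum to at most $mT/W$. By Lemma 4, every hierarchy pays at least $1/32$ of that amount at one of these sizes.

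Applying Theorem 8 to a well-chosen subset of sizes, and interpolating between them, matches Theorem 5.

**Theorem 10 (Upper bound)** *If $gap^*(K)\le\epsilon$ for all $K\le K_{max}$, then some hierarchy satisfies*

$$\max_{K\le K_{max}}gap(\Delta_K)\le\min\{16K_{max}\,\epsilon,\ 72K_{max}^{1/3}\epsilon^{2/3}\}.$$

With $K_{max}=n$, the worst case is therefore $\Theta(\min\{n\epsilon,n^{1/3}\epsilon^{2/3}\})$ throughout the range $n\ge4$, $0<\epsilon\le n$.

## 5 Matrices nearly perfect for every $K$ are nearly hierarchical

By Corollary 9 and (3), $S$ is perfect for every $K$ exactly when $P=P^{\mathcal H}$ for some hierarchy $\mathcal H$. Theorem 5 shows that, measured by gaps, this characterization has no approximate version independent of $n$. In operator norm it does have one.

**Theorem 11 (Stability)** *Let $0<\epsilon\le1$.*

1. *If $gap^*(K)\le\epsilon$ for all $K$, there is a similarity matrix $S'$, with the same volumes and perfect for every $K$, whose transition matrix satisfies $\|P-P'\|\le111\,\epsilon^{1/3}$.*
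2. *There is an $S$ with $gap^*(K)\le\epsilon$ for all $K$ for which every such $S'$ has $\|P-P'\|\ge\epsilon^{1/3}/8$.*

## 6 Discussion

At perfect points, requiring the clusterings to be nested costs nothing. Near perfect points the cost is governed by the sum of the gaps at the sizes one wants to keep. A few good clusterings can always be placed in one tree, at a constant-factor loss in their largest gap. A long sequence of them in general cannot. Hence a large gap at one level of a tree may be caused by the other levels, even if the tree is the best possible. This matters when gaps read from a single tree are used to select $K$.

The proof of Theorem 8 uses only that $P$ is self-adjoint. Applied to a Gram matrix, it gives the same union bound for the excess of the $K$-means cost over the squared error of the best rank-$K$ approximation.

We have not optimized the constants. Our upper bounds start from given clusterings, and we do not claim that the recursive algorithms of [6, 15] attain them.

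## A Proofs of lemmas 1, 2 and 3

**Proof of lemma 1** The right side equals

$$\mathrm{tr}(P-tI)_+-\mathrm{tr}\big((P-tI)\Pi_\Delta\big)=\sum_k(\lambda_k-t)_++tK-\mathrm{tr}(P\Pi_\Delta).$$

Also $\sum_k(\lambda_k-t)_+\ge\sum_{k\le K}(\lambda_k-t)$, with equality when $\lambda_K\ge t\ge\lambda_{K+1}$. Compare with (2). Q.E.D.

**Proof of lemma 2** The two matrices have the same eigenvalues, so

$$\tfrac12\|P-P^{\mathcal H}\|_F^2=\sum_k\lambda_k^2-\mathrm{tr}(PP^{\mathcal H}).$$

Summation by parts gives $\sum_k\lambda_k^2=\lambda_n\mathrm{tr}P+\sum_{K<n}eig(K)\sum_{k\le K}\lambda_k$. Together with (2), this proves (3).

For (4), let $K'<n$ be the last size at which $x,y,z$ share a cluster. The terms with $K\le K'$ contribute the same amount $c\ge0$ to all three kernel values, and later terms are nonnegative. For $K>K'$, the point $y$ is separated from a fixed one of $x,z$. So the minimum in (4) equals $c$. Q.E.D.

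**Proof of lemma 3** Put $f_0=f$, $f_k=\Pi_kf_{k-1}$ and $e=\langle f,f-f_r\rangle$. Then

$$e=\sum_k\langle(I-\Pi_k)f,\ (I-\Pi_k)f_{k-1}\rangle,$$

$$\sum_k\|(I-\Pi_k)f_{k-1}\|^2=\|f\|^2-\|f_r\|^2=2e-\|f-f_r\|^2\le2e.$$

Thus $e\ge0$, and Cauchy–Schwarz gives $e^2\le2e\sum_k\|(I-\Pi_k)f\|^2$. Q.E.D.

## B Proofs of lemma 4, theorem 5 and corollary 6

**Proof of lemma 4** Write $d=1/(2T)$, $K_0=|\Gamma_0|$, and $H_p$ for the range of $\Pi_{\Gamma_p}$.

*The spectrum.* Let $\sigma$ exchange the two signs and fix the isolated points. Call a vector even if $\sigma f=f$ and odd if $\sigma f=-f$. Then $\Pi_M=(I+\sigma)/2$, and $\sigma$ preserves each of the spaces $H_0\subset\dots\subset H_N=\mathbb R^V$. The orthogonal complement of $H_{p-1}$ in $H_p$ is spanned by a vector supported on the $+$ points and its mirror image. It thus contains one even and one odd direction. From (5), the eigenvalues are as follows.

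| Subspace | Even | Odd |
|---|---|---|
| $H_0$ | $1$ | $1-d$ |
| $H_p\cap H_{p-1}^\perp$, with $p$ in batch $j$ | $(T-j+1)d$ | $(T-j)d$ |

They are nonincreasing in the order: even part of $H_0$, odd part of $H_0$, even vectors of batch 1, odd vectors of batch 1, even vectors of batch 2, and so on. In particular $\lambda_n=0$.

*Part 1.* Let $G$ be obtained from $\Gamma_0$ by merging each cluster with its mirror image. Its piecewise constant vectors form the even part of $H_0$. Every coarsening of $G$, and every clustering between $G$ and $\Gamma_0$, has gap 0. This covers $K\le K_0$.

Otherwise write $K=K_0+2(j-1)m+u$ with $1\le u\le2m$. Set

$$p=(j-1)m+\min\{u,m\},\qquad b=\min\{u,2m-u\}.$$

The $K$ largest eigenvalues are those of $P$ on $H_p$, with $b$ copies of $(T-j)d$ removed. Hence

$$\sum_{k\le K}\lambda_k=\mathrm{tr}(P\Pi_{\Gamma_p})-b(T-j)d.$$

Choose $b$ pairs of batch $j$ that are singletons in $\Gamma_p$, and merge each into a two-point cluster. The resulting $\Delta$ has $K$ clusters. Merging $x^+$ and $x^-$ removes the unit vector $z=(1_{x^+}-1_{x^-})/\sqrt2$ from the range of the projection, so it lowers the trace by $\langle z,Pz\rangle$.

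We have $\Pi_Mz=0$, and $\Pi_{\Gamma_{im}}z=z$ for $i\ge j$. For $0\le i<j$, the two points lie in different clusters of $\Gamma_{im}$, each of volume at least $W$, so $\|\Pi_{\Gamma_{im}}z\|^2\le1/W$. Therefore $\langle z,Pz\rangle\le(T-j)d+1/W$, and $gap(\Delta)\le b/W$. Finally, $b\le\min\{m,K-K_0\}$.

*Part 2.* Fix a pair $x^\pm$, and let $a^+$ be the positive anchor of its group. The cluster of $a^+$ in $\Gamma_0$ has volume at most $2W$. So the kernel $\kappa$ of $P$ satisfies

$$\kappa(x^-,x^+)=\frac1{4T},\qquad\kappa(x^+,a^+)\ge\frac1{4W},\qquad\kappa(x^-,a^+)=0.\tag{6}$$

Let $\kappa'$ be the kernel of $P^{\mathcal H}$, and put $\theta=\kappa'(x^-,a^+)\ge0$. By (4), either $\kappa'(x^-,x^+)\le\theta$ or $\kappa'(x^+,a^+)\le\theta$. By (1), the three entries in (6) and their transposes contribute to $\frac12\|P-P^{\mathcal H}\|_F^2$ at least

$$W\theta^2+\Big(\frac1{4T}-\theta\Big)_+^2\ge\frac1{32T^2}\qquad\text{or}\qquad W\theta^2+W\Big(\frac1{4W}-\theta\Big)_+^2\ge\frac1{32W},$$

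respectively. Both bounds are at least $1/(32W)$. Different pairs use different entries. Sum over the $mT$ pairs and apply (3). Q.E.D.

**Proof of theorem 5** Let $N_0=\lfloor n/4\rfloor\ge n/7$, and take

$$T=\min\{N_0,\lfloor(n/\epsilon)^{1/3}\rfloor\},\qquad m=\lfloor N_0/T\rfloor,\qquad W=\max\{T^2,m/\epsilon\}.$$

Put each pair in its own group and add $n-4mT$ isolated points. By Lemma 4, $gap^*(K)\le m/W\le\epsilon$ for all $K$.

Since $m\ge n/(14T)$ and $T^3\le n/\epsilon$, we have $m/T^2\ge\epsilon/14$. So every hierarchy has a gap of at least

$$\frac{mT}{32W}=\frac T{32}\min\Big\{\frac m{T^2},\epsilon\Big\}\ge\frac{T\epsilon}{448}.$$

It remains to note that $T\ge\frac17\min\{n,(n/\epsilon)^{1/3}\}$ and $7\cdot448<3200$. Q.E.D.

**Proof of corollary 6** Take $T=2$, a single group, and $W=N=2m$. Then $n=2N+2\le5N/2$ and $\mathrm{Vol}\,V=4N$. Also $\lambda_2=3/4$ and $\lambda_3=1/2$, so $l(2)=1/4$ and $(K-2)/2\le l(K)\le n$. For $K\ge2$, Lemma 4 gives

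$$gap^*(K)\le(K-2)/N\le5\,l(K)/n.$$

Now fix a hierarchy. Suppose first that $\Delta_2$ keeps at least $N/2$ pairs together. The vector $v^2$ equals $\pm1/\sqrt{4N}$ according to the sign of the point. Each such pair therefore contributes at least $1/(2N)$ to $\|(I-\Pi_{\Delta_2})v^2\|^2$. Lemma 1 with $t=1/2$ gives $gap(\Delta_2)\ge1/16=l(2)/4$.

Otherwise $\Delta_2$ separates at least $N/2$ pairs. For these, $\kappa(x^-,x^+)=1/8$, while $\kappa'(x^-,x^+)=eig(1)/\mathrm{Vol}\,V\le1/64$. By (1) and (3), some $K\ge2$ has

$$gap(\Delta_K)\ge\frac N2\Big(\frac7{64}\Big)^2\ge\frac N{200}\ge\frac{l(K)}{500}.$$

Q.E.D.

## C Proofs of lemma 7 and theorems 8 and 10

Write $\Pi_j=\Pi_{\Delta^j}$ for the input projections and $Q_j=\Pi_{\Delta_{K_j}}$ for the output projections. Both have rank $K_j$.

**Proof of lemma 7** The grouping by ancestors in $\Delta^j$ has at most $K_j$ clusters, so $\Delta_{K_j}$ refines it. For $j=r$ that grouping is $\Delta^r$ itself.

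Fix $j$ and a vector $f$. Let $g_x$ be the value of $\Pi_jf$ on the ancestor of $x$ in $\Delta^j$. Then $g$ is piecewise constant on $\Delta_{K_j}$, so $\|(I-Q_j)f\|\le\|f-g\|$.

If $u$ is piecewise constant on $\Delta^{k-1}$, its expected value on the parent of $C\in\Delta^k$ is the value of $\Pi_ku$ on $C$. The choices at different levels are independent. So, with squares taken entrywise,

$$\mathbb E\,g=\Pi_r\cdots\Pi_jf,\qquad\mathbb E\,g^2=\Pi_r\cdots\Pi_{j+1}\big((\Pi_jf)^2\big).$$

Each $\Pi_k$ preserves volume-weighted sums, so $\mathbb E\|g\|^2=\|\Pi_jf\|^2\le\|f\|^2$. By Lemma 3,

$$\mathbb E\|f-g\|^2\le2\langle f,f-\Pi_r\cdots\Pi_jf\rangle\le4\sum_{k\ge j}\|(I-\Pi_k)f\|^2.$$

Q.E.D.

**Proof of theorem 8** Put

$$t_j=\lambda_{K_j},\qquad A_j=(P-t_jI)_+,\qquad B_j=(t_jI-P)_+,\qquad A_0=B_{r+1}=0.$$

In the semidefinite order the $A_j$ increase and the $B_j$ decrease. By Lemma 1, $gap(\Delta^j)=a_j+b_j$, where

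$$a_j=\mathrm{tr}\big(A_j(I-\Pi_j)\big),\qquad b_j=\mathrm{tr}(B_j\Pi_j).$$

Similarly, $gap(\Delta_{K_i})=\mathrm{tr}(A_i(I-Q_i))+\mathrm{tr}(B_iQ_i)$. Write $A_i$ and $B_i$ as telescoping sums and use $Q_1\preceq\dots\preceq Q_r$. For every $i$ this gives

$$gap(\Delta_{K_i})\le\underbrace{\sum_{j=1}^r\mathrm{tr}\big((A_j-A_{j-1})(I-Q_j)\big)}_{\Phi_1}+\underbrace{\sum_{j=1}^r\mathrm{tr}\big((B_j-B_{j+1})Q_j\big)}_{\Phi_2}.\tag{7}$$

The right side does not depend on $i$. By Lemma 7,

$$\mathbb E\,\Phi_1\le4\sum_k\sum_{j\le k}\mathrm{tr}\big((A_j-A_{j-1})(I-\Pi_k)\big)=4\sum_ka_k.\tag{8}$$

In $\Phi_2$, the term $j=r$ equals $b_r$, because $Q_r=\Pi_r$. Fix $j<r$ and let $\delta=t_j-t_{j+1}$. If $\delta=0$ the term vanishes. Otherwise define

$$X=\frac{B_j-B_{j+1}}\delta,\qquad\beta=\mathrm{tr}(X\Pi_j),\qquad Y=(I-X)\Pi_j.$$

Since $A_j-B_j=P-t_jI$, we have $I-X=(A_{j+1}-A_j)/\delta$. Thus $0\preceq X\preceq I$. It follows that $\|X\Pi_j\|_F^2\le\beta$. Also $\delta\beta\le b_j$.

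The projections $\Pi_j$ and $Q_j$ have equal rank, so

$$\|(I-\Pi_j)Q_j\|_F^2=K_j-\mathrm{tr}(\Pi_jQ_j)=\|(I-Q_j)\Pi_j\|_F^2.$$

Using this identity and then $\Pi_j=X\Pi_j+Y$,

$$\begin{aligned}\sqrt{\mathrm{tr}(XQ_j)}&\le\|X^{1/2}\Pi_jQ_j\|_F+\|X^{1/2}(I-\Pi_j)Q_j\|_F\\&\le\sqrt\beta+\|(I-Q_j)\Pi_j\|_F\\&\le2\sqrt\beta+\|(I-Q_j)Y\|_F.\end{aligned}$$

Squaring and applying Lemma 7,

$$\mathbb E\,\mathrm{tr}(XQ_j)\le8\beta+8\sum_{k\ge j}\|(I-\Pi_k)Y\|_F^2.$$

The summand for $k=j$ is at most $\beta$, since $(I-\Pi_j)Y=-(I-\Pi_j)X\Pi_j$. For $k>j$ we use $YY^*\preceq(I-X)^2\preceq I-X$. Multiplying by $\delta$, we obtain

$$\mathbb E\,\mathrm{tr}\big((B_j-B_{j+1})Q_j\big)\le16b_j+8\sum_{k>j}\mathrm{tr}\big((A_{j+1}-A_j)(I-\Pi_k)\big).$$

Since $\sum_{j=1}^{k-1}(A_{j+1}-A_j)\preceq A_k$, summing over $j$ yields

$$\mathbb E\,\Phi_2\le16\sum_jb_j+8\sum_ka_k.$$

With (7) and (8), the expected maximum is at most $12\sum_ja_j+16\sum_jb_j$. Q.E.D.

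**Proof of theorem 10** The first bound is Theorem 8 applied to optimal clusterings of all sizes up to $K_{max}$. It also settles the case $\epsilon=0$. The second bound is trivial when $\epsilon>K_{max}$, because $gap(\Delta_K)\le K$. So assume $0<\epsilon\le K_{max}$.

We first show that in any hierarchy, for $K'\le K\le K''$,

$$gap(\Delta_K)\le gap(\Delta_{K'})+gap(\Delta_{K''})+(\lambda_{K'}-\lambda_{K''})(K''-K').\tag{9}$$

Let $Q'\preceq Q\preceq Q''$ be the three projections. Put $A'=(P-\lambda_{K'}I)_+$, $B'=(\lambda_{K'}I-P)_+$ and $B''=(\lambda_{K''}I-P)_+$. By Lemma 1,

$$\begin{aligned}gap(\Delta_K)&\le\mathrm{tr}\big(A'(I-Q)\big)+\mathrm{tr}(B'Q)\\&\le\mathrm{tr}\big(A'(I-Q')\big)+\mathrm{tr}(B'Q')+\mathrm{tr}(B''Q'')+\mathrm{tr}\big((B'-B'')(Q-Q')\big).\end{aligned}$$

The first two terms sum to $gap(\Delta_{K'})$, and the third is at most $gap(\Delta_{K''})$. Since $B'-B''\preceq(\lambda_{K'}-\lambda_{K''})I$, this proves (9).

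Let $s=\lfloor(K_{max}/\epsilon)^{1/3}\rfloor$. The function

$$\psi(K)=\frac{K-1}{K_{max}}+\frac{1-\lambda_K}2$$

is increasing and takes values in $[0,2)$. Cutting $[0,2)$ into $s$ equal intervals divides $\{1,\dots,K_{max}\}$ into at most $s$ runs. Across a run $K',\dots,K''$, the two terms of $\psi$ increase by at most $2/s$ in total. The product of their increases is then at most $1/s^2$, so

$$(\lambda_{K'}-\lambda_{K''})(K''-K')\le2K_{max}/s^2.$$

Apply Theorem 8 to optimal clusterings at the endpoints of the runs, of which there are at most $2s$. Some hierarchy has gap at most $32s\epsilon$ at all of them. By (9), for every $K\le K_{max}$,

$$gap(\Delta_K)\le64s\epsilon+2K_{max}/s^2\le72K_{max}^{1/3}\epsilon^{2/3}.$$

Q.E.D.

## D Proof of theorem 11

**Part 1** Let $s=\lfloor\epsilon^{-1/3}\rfloor$ and $\delta=2/s$. The thresholds $t_j=1-j\delta$, $1\le j<s$, cut $[-1,1]$ into $s$ bins. An eigenvalue equal to a threshold goes in the lower bin. Let $K_j$ be the number of eigenvalues above $t_j$.

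Theorem 8, applied to optimal clusterings at the distinct values of $K_j$, gives a hierarchy $\mathcal H$ with $gap(\Delta_{K_j})\le16s\epsilon$ for all $j$. If $s=1$, take any hierarchy.

Let $w^1,\dots,w^n$ be the basis of Section 2.1, and put $c_{ab}=\langle v^a,w^b\rangle$. The matrix $[c_{ab}]$ is orthogonal, and $\|P-P^{\mathcal H}\|$ is the spectral norm of

$$Z=[(\lambda_a-\lambda_b)c_{ab}].$$

Divide $Z$ into blocks according to the bins of $\lambda_a$ and $\lambda_b$.

*Equal or adjacent bins.* Write $\lambda_a-\lambda_b=(\lambda_a-\tau)-(\lambda_b-\tau)$. Take $\tau$ to be the midpoint of the bin for a diagonal block, and the common endpoint for adjacent bins. Submatrices of $[c_{ab}]$ have norm at most 1, so these blocks have norm at most $\delta$ and $2\delta$ respectively. The three block diagonals together have norm at most $5\delta\le20\epsilon^{1/3}$.

*Distant bins.* The equality case of Lemma 1 reads

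$$gap(\Delta_{K_j})=\sum_{a\le K_j<b}(\lambda_a-t_j)c_{ab}^2+\sum_{b\le K_j<a}(t_j-\lambda_a)c_{ab}^2.$$

Suppose the bins of $\lambda_a$ and $\lambda_b$ are $h\ge2$ apart. Then $h$ thresholds separate them, so the coefficient of $c_{ab}^2$ in $\sum_jgap(\Delta_{K_j})$ is at least $\delta h(h-1)/2$. On the other hand,

$$(\lambda_a-\lambda_b)^2\le(h+1)^2\delta^2\le9\delta\cdot\delta h(h-1)/2.$$

The distant blocks therefore have total squared Frobenius norm at most

$$9\delta\sum_jgap(\Delta_{K_j})\le288s\epsilon\le(17\epsilon^{1/3})^2.$$

Hence $\eta=\|P-P^{\mathcal H}\|\le37\epsilon^{1/3}$.

The matrix $P^{\mathcal H}$ has row sums 1 and nonnegative off-diagonal entries. By (1), its diagonal entries are at least $-\eta$. Set

$$P'=\frac{P^{\mathcal H}+\eta I}{1+\eta},\qquad S'=DP'.$$

Then $S'$ is a similarity matrix with the same volumes. The vectors $w^1,\dots,w^n$ are eigenvectors of $P'$ in nonincreasing order of eigenvalue, so every $\Delta_K$ has gap 0 for $S'$. Finally $\|P'-P^{\mathcal H}\|\le2\eta$, which gives $\|P-P'\|\le3\eta\le111\epsilon^{1/3}$.

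**Part 2** Use (5) with $m=1$, $T=\lfloor\epsilon^{-1/3}\rfloor$, $W=1/\epsilon$ and a single group. By Lemma 4, $gap^*(K)\le\epsilon$ for all $K$.

Let $S'$ have the same volumes and be perfect for every $K$. By Corollary 9 and Lemma 2, applied to $S'$, the kernel $\kappa'$ of $P'$ satisfies (4). Put $\eta=\|P-P'\|$. If $\eta\ge1/(8T)$ we are done. Otherwise, (1) and (6) give, for every pair,

$$\kappa'(x^-,x^+)>\frac1{8T}>\kappa'(x^-,a^+).$$

Then (4) forces $\kappa'(x^-,a^+)\ge\kappa'(x^+,a^+)$. By (6), the function $e(x)=\kappa(x,a^+)-\kappa'(x,a^+)$ satisfies $e(x^+)-e(x^-)\ge1/(4W)$ for every pair.

The unit vector $1_{a^+}/\sqrt W$ is mapped by $P-P'$ to $\sqrt W\,e$. Therefore

$$\eta^2\ge W\sum_{p=1}^T\big(e(x_p^+)^2+e(x_p^-)^2\big)\ge\frac T{32W}\ge\frac{\epsilon^{2/3}}{64}.$$

Q.E.D.

## References

[1] A. Arutyunova and H. Röglin. The price of hierarchical clustering. arXiv:2205.01417, 2022.

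[2] S. Balakrishnan, M. Xu, A. Krishnamurthy, and A. Singh. Noise thresholds for spectral clustering. In *Advances in Neural Information Processing Systems*, 2011.

[3] S. Dasgupta and P. M. Long. Performance guarantees for hierarchical clustering. *Journal of Computer and System Sciences*, 70, 2005.

[4] L. Elsner, R. Nabben, and M. Neumann. Orthogonal bases that lead to symmetric nonnegative matrices. *Linear Algebra and its Applications*, 271, 1998.

[5] J. Gao. Quantum union bounds for sequential projective measurements. *Physical Review A*, 92, 2015.

[6] R. Kannan, S. Vempala, and A. Vetta. On clusterings: good, bad and spectral. *Journal of the ACM*, 51, 2004.

[7] J. R. Lee, S. Oveis Gharan, and L. Trevisan. Multiway spectral partitioning and higher-order Cheeger inequalities. *Journal of the ACM*, 61, 2014.

[8] Y. Li. A sharp higher-order Cheeger inequality. arXiv:2609.35369, 2026.

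[9] G. Lin, C. Nagarajan, R. Rajaraman, and D. P. Williamson. A general approach for incremental approximation and hierarchical clustering. *SIAM Journal on Computing*, 39, 2010.

[10] M. Meilă, S. Shortreed, and L. Xu. Regularized spectral learning. In *Artificial Intelligence and Statistics*, 2005.

[11] M. Meilă and L. Xu. Multiway cuts and spectral clustering. Technical report, University of Washington, 2003.

[12] R. O'Donnell and R. Venkateswaran. The quantum union bound made easy. In *Symposium on Simplicity in Algorithms*, 2022.

[13] C. G. Plaxton. Approximation algorithms for hierarchical location problems. *Journal of Computer and System Sciences*, 72, 2006.

[14] M. Reiß and M. Wahl. Nonasymptotic upper bounds for the reconstruction error of PCA. *Annals of Statistics*, 48, 2020.

[15] J. Shi and J. Malik. Normalized cuts and image segmentation. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 22, 2000.

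[16] H. D. Simon and S.-H. Teng. How good is recursive bisection? *SIAM Journal on Scientific Computing*, 18, 1997.

[17] G. W. Soules. Constructing symmetric nonnegative matrices. *Linear and Multilinear Algebra*, 13, 1983.
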